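# The Sparse Flattened Aggregate Constraint Homotopy Method for Nonlinear Programming Problems with Finitely or Infinitely Many Constraints

Claude

*Autonomous unpublished manuscript*

The flattened aggregate constraint homotopy method of Zhou and Yu differentiates only the nearly active constraints, but their number can be proportional to the total number $m$ of constraints. We modify the method by shifting the constraints at random. We treat $C^3$ problems in $n$ variables with a compact, possibly infinite, family of constraints, assuming Slater's condition, boundedness, positive independence, and the weak normal cone condition. For a sufficiently small smoothing parameter $\theta$, with probability at least $1-\theta$, a smooth interior path leads from almost every point of the starting set to the set of KKT points, and at most $n+1$ constraints are aggregated at each point of the path. The number $n+1$ cannot be lowered in this generality. For a suitable listing of the constraints, a predictor-corrector procedure reaches an approximate KKT point with an expected number of constraint derivative evaluations that is bounded independently of $m$.

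## 1. Introduction

We study the problem

$$\min\ f(x)\qquad\text{s.t.}\quad g(x,u)\le 0,\quad u\in U, \tag{1}$$

where $x\in R^n$, $U$ is a compact metric space, $f$ is $C^3$, and $g$ and its $x$-derivatives up to order three are continuous on $R^n\times U$. For $U=\{1,\dots,m\}$ this is an ordinary nonlinear program. For infinite $U$ it is a semi-infinite program.

Feng, Lin, and Yu [1] proved that a combined homotopy provides an interior path to a KKT point of a nonconvex program whose feasible set satisfies the normal cone condition. Watson [2] developed a related theory of probability-one homotopies. The geometric hypothesis was later relaxed to a pseudocone condition [3], and to a cone condition on a deformation of the feasible set [4]. Conditions of this kind are still used in recent work [5]. Liu [6] gave a homotopy method for semi-infinite programs through a bilevel reformulation.

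For large $m$, the main cost is that of differentiating the constraints. Yu, Feng, and Zhang [7] merged all constraints into one aggregate function, whose derivatives still involve all of them. Zhou and Yu [8] then introduced the flattened aggregate constraint homotopy (FACH), which keeps only the constraints with $g_i(x)>-\alpha(c_1t+c_2)$. Here $t$ is the homotopy parameter and $\alpha,c_1,c_2$ are positive constants. Their main result [8, Theorem 13] assumes that $m$ is finite, that the feasible set is bounded and has a Slater point, that the active gradients are positively independent, and that the normal cone condition holds. It states that, for a sufficiently small smoothing parameter, almost every starting point in a given compact set of strictly feasible points yields a smooth path whose limit points are KKT points. Related smoothing methods appear in [9, 10].

To our knowledge, none of these results bounds the number of constraints that are kept. Suppose that the constraints come from a uniform grid on an interval and that $g$ is Lipschitz in $u$. Then the function of [8] aggregates a fixed fraction of all $m$ constraints near every boundary point. This growth is visible in [8, Table 6], where the modified FACH method uses 374, 23559, and 2231308 constraint gradients for $m=10^2$, $10^4$, and $10^6$.

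We construct a sparse FACH that retains the smooth interior path and the KKT limit points. Under Assumptions 4–6 below, which follow from those of [8], it improves [8, Theorem 13] in three ways.

(i) With probability at least $1-\theta$, at most $n+1$ constraints are aggregated at every point of the path. The data need not be generic, and arbitrarily many constraints may be active at a limit point.

(ii) The index set may be infinite. No concavity or differentiability in $u$ is required.

(iii) The expected total number of constraint derivatives needed to trace the path to a given accuracy has a bound that, for a suitable listing of the constraints, does not involve $m$.

The sparsity also holds under the constraint shifting hypothesis of [4]. Two lower bounds show that $n+1$ is optimal and that some increase in the curvature of the aggregate function is unavoidable.

Several ideas come from earlier work. Exponentially distributed shifts were used by Kelner and Spielman [11] for linear programming. Lemma 3 is a version of an estimate used by Miller, Peng, Vladu, and Xu [12] for graph decompositions. Small random working sets go back to Clarkson [13]. Generic one-parameter programs with finitely many constraints have at most $n+1$ active constraints [14], but their solution paths are only piecewise smooth, and genericity gives no estimate uniform in $m$. Averaging the cost of path following by the coarea formula follows Shub and Smale [15].

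Section 2 constructs the aggregate function, and Section 3 proves the main theorem. Section 4 treats the tracing procedure and the lower bounds, and Section 5 concludes. We first fix notation and record two lemmas.

Write $g_{\max}(x)=\max_u g(x,u)$, $\Omega=\{g_{\max}\le0\}$, $\Omega^0=\{g_{\max}<0\}$, $\partial\Omega=\Omega\setminus\Omega^0$, and $U(x)=\{u\mid g(x,u)=0\}$. The symbol $\nabla$ denotes differentiation in $x$, $\|\cdot\|$ is the Euclidean or the induced norm, and $a_+=\max\{a,0\}$.

**Definition 1.** A point $x\in\Omega$ is a KKT point of (1) if there are finitely many $q_j\in U(x)$ and $y_j\ge0$ such that

$$\nabla f(x)+\sum_j y_j\nabla g(x,q_j)=0. \tag{2}$$

**Lemma 2** (Sard's theorem [16] and the coarea formula [17]). *Let $V\subset R^{n+1}$ be open and let $\Phi:V\to R^n$ be $C^2$. For almost every $a\in R^n$, the Jacobian $\Phi'$ has rank $n$ on $\Phi^{-1}(a)$. For every Borel function $\varphi\ge0$,*

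$$\int_{R^n}\int_{\Phi^{-1}(a)}\varphi\,d\ell\,da=\int_V\varphi\,J\Phi, \tag{3}$$

*where $d\ell$ is arc length and $J\Phi$ is the product of the $n$ singular values of $\Phi'$.*

**Lemma 3.** *Let $(\xi_i)$ be a finite or infinite sequence of independent exponential random variables with mean $1$. Let $T_i\in R$ and $\Delta>0$. The probability that $\xi_i<T_i$ for all $i$, while $\xi_i>T_i-\Delta$ for at least $k$ indices, is at most $(e^\Delta-1)^k$.*

*Proof.* Put $\pi_i=P(\xi_i\ge T_i)=\min\{1,e^{-T_i}\}$. Then $P(T_i-\Delta<\xi_i<T_i)\le(e^\Delta-1)\pi_i$. The probability in question is therefore at most

$$(e^\Delta-1)^k\sum_{|J|=k}\ \prod_{i\in J}\pi_i\prod_{i\notin J}(1-\pi_i).$$

The sum is the probability that $\xi_i\ge T_i$ for exactly $k$ indices, so it is at most $1$. □

## 2. The Sparse Flattened Aggregate Constraint Function

We make the following assumptions.

**Assumption 4.** The set $\Omega$ is bounded, and $\Omega^0\neq\emptyset$.

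**Assumption 5.** For every $x\in\partial\Omega$, $0\notin\operatorname{conv}\{\nabla g(x,u)\mid u\in U(x)\}$.

**Assumption 6.** There is a compact set $\widehat\Omega\subset\Omega^0$ with nonempty interior that meets none of the cones $x+\operatorname{cone}\{\nabla g(x,u)\mid u\in U(x)\}$, $x\in\partial\Omega$. Here "cone" denotes the set of finite nonnegative combinations.

For finite $U$, Assumptions 4 and 5 are those of [8], and Assumption 6 is the weak normal cone condition of [7]. Under the normal cone condition of [8], every compact subset of $\Omega^0$ with nonempty interior can serve as $\widehat\Omega$.

Fix a closed ball $X$ of radius $R\ge1$ containing all points within distance $1$ of $\Omega$. Let $L\ge1$ bound $|g|$ and the norms of the $x$-derivatives of $f$ and $g$ of orders one to three on $X\times U$.

**Proposition 7.** *There is $\sigma\in(0,1/2]$ such that $g_{\max}\le-\sigma$ on $\widehat\Omega$ and*

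$$\Big\|a_0(x-x^0)+\sum_{j=1}^k a_j\nabla g(x,q_j)\Big\|\ge\sigma\sum_{j=0}^k a_j \tag{4}$$

*whenever $x\in\Omega$, $x^0\in\widehat\Omega$, $k\ge1$, $a_0,\dots,a_k\ge0$, and $g(x,q_j)\ge-\sigma$ for $j=1,\dots,k$.*

*Proof.* The first property holds for small $\sigma$ by compactness. Suppose that (4) fails along a sequence $\sigma\downarrow0$. We may take $\sum_{j\ge0}a_j=1$ and, by Carathéodory's theorem, $k=n+1$. Passing to a limit gives $x\in\partial\Omega$, $x^0\in\widehat\Omega$, $q_j\in U(x)$, and weights of sum $1$ for which the left side of (4) vanishes. If $a_0=0$, this contradicts Assumption 5. If $a_0>0$, it contradicts Assumption 6. □

The construction uses a list of constraints, a margin that keeps the path feasible, and a window that determines which constraints are aggregated.

A *list* is a finite or infinite sequence $u_1,u_2,\dots$ in $U$, with repetitions allowed, such that the functions $g_i=g(\cdot,u_i)$ satisfy

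$$\inf_N\eta_N=0,\qquad \eta_N=\max_{x\in X}\Big(g_{\max}(x)-\max_{i\le N}g_i(x)\Big). \tag{5}$$

Put $\omega(s)=\inf_N(\eta_N+2s\ln N)$. This function is nondecreasing and tends to $0$ as $s\downarrow0$. A *margin* is a smooth function $\beta$ on $(0,1]$ with

$$\beta\ge\omega,\qquad \lim_{s\downarrow0}\beta(s)=0,\qquad 0\le s\beta'\le\beta,\qquad s^2|\beta''|\le\beta. \tag{6}$$

Every list has a margin. Indeed, choose $1=s_0>s_1>\cdots\to0$ with $\omega(s_k)\le2^{-k}\omega(1)$, and take

$$\beta(s)=2\omega(1)\sum_{k\ge0}\frac{2^{-k}s}{s+s_{k+1}}.$$

If $\eta_N\le cN^{-1/p}$ for all $N\ge1$, with $p\ge1$, then the choice $N=\lceil s^{-p}\rceil$ shows that one can take

$$\beta(s)=s\big(c+2p+2p\ln(1/s)\big). \tag{7}$$

There are three natural lists.

(L1) If $|U|=m$, list all constraints in any order and take $\beta(s)=2s\ln m$.

(L2) Any dense sequence is a list, by uniform continuity. If $U$ is a cube in $R^p$ and $g$ is Lipschitz in $u$, successive dyadic grids give a margin of the form (7).

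(L3) Choose $b^1,b^2,\dots\in X$, each as far as possible from its predecessors, and let $u_i$ maximize $g(b^i,\cdot)$. By comparison of volumes, every point of $X$ lies within $4RN^{-1/n}$ of one of $b^1,\dots,b^N$. Hence (7) applies with $p=n$ and $c=8RL$. This margin does not depend on $U$.

Put $A=54RL$. The *window* has width $\varepsilon(s)=s\delta(s)$, where $\delta(s)$ and the intended number $K(s)$ of aggregated constraints follow one of two rules.

(W1) $K(s)=K\ge n+1$ is a fixed integer, and $\delta(s)=\frac16(s/A)^{(n+2)/(K-n)}$.

(W2) $\delta(s)=\frac1{12}$, and $K(s)=n+\lceil(n+2)\log_2(A/s)\rceil$.

Under either rule, $\delta\le1/6$ is nondecreasing, $K$ is nonincreasing, and

$$(6\delta(s))^{K(s)-n}\le(s/A)^{n+2}. \tag{8}$$

Now draw independent exponential variables $\xi_i$ with mean $1$, one for each term of the list. They remain fixed from then on. For $0<\theta\le1/2$ and $0<t\le2$, write $s=\theta t$ and define

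$$h_i(x,t)=g_i(x)+\beta(s)+s(\xi_i-2\ln i),\qquad v_i=\Big(1+\frac{h_i}{\varepsilon(s)}\Big)_+,\qquad S=\sum_i v_i^4. \tag{9}$$

The sparse flattened aggregate constraint function is

$$\widehat g(x,t)=\varepsilon(s)\big(S(x,t)-1\big). \tag{10}$$

The set of aggregated indices and the working region are

$$I_\varepsilon(x,t)=\{i\mid v_i(x,t)>0\},\qquad D=\{(x,t)\in\operatorname{int}X\times(0,2)\mid \widehat g(x,t)<0\}.$$

Values $t>1$ are admitted only to make $D$ open. Finally, put $Z=\sup_i(\xi_i-2\ln i)\ge0$ and $\rho(s)=\beta(s)+(1+Z)s$.

**Proposition 8.** *Almost surely, $Z$ is finite and the following hold.*

(1) *The function $\widehat g$ is $C^3$, and*

$$\nabla\widehat g=4\sum_{i\in I_\varepsilon}v_i^3\nabla g_i,\qquad \nabla^2\widehat g=\sum_{i\in I_\varepsilon}\Big(4v_i^3\nabla^2g_i+\frac{12}{\varepsilon}v_i^2\nabla g_i\nabla g_i^T\Big). \tag{11}$$

(2) *If $(x,t)\in D$, then $h_i(x,t)<0$ for all $i$, and $x\in\Omega^0$.*

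(3) *If $i\in I_\varepsilon(x,t)$, then $g_i(x)>-\rho(s)$.*

*Proof.* (1) For an infinite list, $\sum_iP(\xi_i>\frac32\ln i)<\infty$. By the Borel–Cantelli lemma, $\xi_i-2\ln i\to-\infty$ almost surely. Thus $Z<\infty$, and the sum in (9) is locally finite. Since $a\mapsto a_+^4$ is $C^3$, the claim follows.

(2) The inequality $S<1$ gives $v_i<1$, and hence $h_i<0$, for all $i$. By (5) and (6),

$$g_{\max}(x)\le\beta(s)+\max_i\big(g_i(x)-2s\ln i\big).$$

The maximum is attained at some $i$. Since $\xi_i\ge0$, the right side is at most $h_i(x,t)<0$.

(3) This follows from $h_i>-\varepsilon(s)\ge-s$. □

**Proposition 9.** *If $\beta(\theta)\le1/2$, then with probability at least $1-\theta/2$,*

$$|I_\varepsilon(x,t)|\le K(\theta t)\qquad\text{for all }(x,t)\in D.$$

*Proof.* Write $h_i=s(\xi_i-T_i)$, where

$$T_i(x,t)=2\ln i-\frac{g_i(x)+\beta(s)}{s}$$

is not random. By (6), $0\le\beta(s)-s\beta'(s)\le\beta(2\theta)\le2\beta(\theta)\le1$. Hence, on $X\times(0,2]$,

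$$\|\nabla T_i\|\le\frac Ls,\qquad |\partial_tT_i|\le\frac{2L}{st}. \tag{12}$$

Fix $r\in\{2,1,\frac12,\dots\}$, and put $\bar s=\theta r$, $\Delta=\delta(\bar s)$, and $\bar K=K(\bar s)$. Take the product of a $\Delta\bar s/(4L)$-net of $X$ and a $\Delta\bar sr/(16L)$-net of $[r/2,r]$. It can be chosen to have at most

$$\Big(1+\frac{8RL}{\Delta\bar s}\Big)^n\Big(1+\frac{8L}{\Delta\bar s}\Big)\le\Big(\frac{9RL}{\Delta\bar s}\Big)^{n+1}$$

points. By (12), each $z\in X\times[r/2,r]$ has a net point $z'$ with $|T_i(z)-T_i(z')|\le\Delta$ for all $i$.

Suppose that the assertion fails at such a point $z\in D$. Then $\xi_i<T_i(z)$ for all $i$. By the monotonicity of $\delta$ and $K$, we also have $\xi_i>T_i(z)-\Delta$ for at least $\bar K+1$ indices. Consequently $\xi_i<T_i(z')+\Delta$ for all $i$, and $\xi_i>T_i(z')-2\Delta$ for at least $\bar K+1$ indices.

For a fixed net point, Lemma 3 bounds the probability of this event by $(e^{3\Delta}-1)^{\bar K+1}\le(6\Delta)^{\bar K+1}$. By (8), the probability of a failure with $t\in[r/2,r]$ is at most

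$$\Big(\frac{9RL}{\Delta\bar s}\Big)^{n+1}(6\Delta)^{\bar K+1}=\Big(\frac A{\bar s}\Big)^{n+1}(6\Delta)^{\bar K-n}\le\frac{\theta r}{A}.$$

Summing over $r$ gives $4\theta/A\le\theta/2$. □

## 3. The Sparse Flattened Aggregate Constraint Homotopy Method

### 3.1. The Sparse Flattened Aggregate Constraint Homotopy

For $x^0\in\widehat\Omega$ and $\lambda^0>0$, define on $\operatorname{int}X\times(0,\infty)\times(0,1]$ the map

$$H(x,\lambda,t)=\begin{pmatrix}(1-t)\big(\nabla f(x)+\lambda\nabla\widehat g(x,t)\big)+t(x-x^0)\\[2pt] \lambda\widehat g(x,t)+t\lambda^0\varepsilon(\theta t)\end{pmatrix}. \tag{13}$$

This is the homotopy of [8], with the new function $\widehat g$ and with the last term scaled to the width of the window. Put $y_i=4\lambda v_i^3$, so that $\lambda\nabla\widehat g=\sum_iy_i\nabla g_i$.

**Theorem 10.** *Suppose that Assumptions 4–6 hold, and let $\sigma$ be as in Proposition 7. Fix a list, a margin, a window rule, $\lambda^0>0$, and $\theta\in(0,1/2]$ with*

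$$\beta(\theta)+\theta\big(1+\ln(4/\theta)\big)\le\sigma. \tag{14}$$

*There is an event $\mathcal G_\theta$ of probability at least $1-\theta$ on which the following hold for almost all $x^0\in\widehat\Omega$.*

(1) *The set $H^{-1}(0)$ contains a $C^2$ path $\Gamma$ that starts at $(x^0,\lambda^0,1)$ and along which $t\to0$. On $\Gamma$, the Jacobian of $H$ has full rank, $x\in\Omega^0$, and $\lambda\le\lambda^0+L/\sigma$.*

(2) *At every point of $\Gamma$, the map $H$ and its Jacobian involve the derivatives of at most $K(\theta t)$ constraints. Under rule (W1) with $K=n+1$, they involve at most $n+1$.*

(3) *At every point of $\Gamma$ with $t<1$,*

$$\Big\|\nabla f(x)+\sum_iy_i\nabla g_i(x)\Big\|\le\frac{2Rt}{1-t},\qquad \sum_iy_i|g_i(x)|\le\frac L\sigma\,\rho(\theta t). \tag{15}$$

*The path has limit points at $t=0$, and for each such point $(x^*,\lambda^*,0)$, $x^*$ is a KKT point of (1).*

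*Moreover, almost every $\xi$ belongs to $\mathcal G_\theta$ for all sufficiently small $\theta$.*

*Proof.* Let $\mathcal G_\theta$ be the event that the conclusions of Propositions 8 and 9 hold and $Z\le\ln(4/\theta)$. Since

$$P\big(Z>\ln(4/\theta)\big)\le\frac\theta4\sum_i i^{-2}\le\frac\theta2,$$

we have $P(\mathcal G_\theta)\ge1-\theta$. The functions in (9) depend on $\theta$ and $t$ only through $s$. Hence $\mathcal G_\theta$ grows as $\theta$ decreases, which proves the last assertion.

Fix $\xi\in\mathcal G_\theta$. By (14), $\rho(\theta t)\le\sigma$ for $t\le1$.

The second equation of $H=0$ reads $\lambda(1-S)=t\lambda^0$. It forces $(x,t)\in D$, and hence $x\in\Omega^0$. Substitute $\lambda=t\lambda^0/(1-S)$ and define on $D$ the $C^2$ map

$$\Phi(x,t)=x+\frac{1-t}{t}\Big(\nabla f(x)+\sum_iy_i\nabla g_i(x)\Big),\qquad y_i=\frac{4t\lambda^0v_i^3}{1-S}. \tag{16}$$

This map does not depend on $x^0$. The zeros of $H$ correspond to the solutions of $\Phi=x^0$ with $t\le1$. At such a zero, $H'$ has full rank exactly when $\Phi'$ does, because the $\lambda$-derivative of the second component of $H$ is $\widehat g\ne0$.

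We claim that, for every $x^0\in\widehat\Omega$, every zero of $H$ satisfies

$$\sum_iy_i\le\frac L\sigma,\qquad t\lambda^0\le\lambda\le\lambda^0+\frac L\sigma. \tag{17}$$

If $t=1$, then $x=x^0$. Since $g_{\max}(x^0)\le-\sigma$, Proposition 8(3) gives $I_\varepsilon=\emptyset$. Whenever $I_\varepsilon=\emptyset$, we have $y=0$ and $\lambda=t\lambda^0$, so (17) holds.

It remains to consider $t<1$ and $I_\varepsilon\ne\emptyset$. By Proposition 8(3), we may apply (4) with $a_0=t$ and the weights $(1-t)y_i$, $i\in I_\varepsilon$. This gives

$$\sigma(1-t)\sum_iy_i\le\Big\|t(x-x^0)+(1-t)\sum_iy_i\nabla g_i\Big\|=(1-t)\|\nabla f\|\le(1-t)L.$$

Since $v_i<1$, we also have $\lambda=t\lambda^0+\lambda S\le\lambda^0+\sum_iy_i$. This proves (17). Consequently, for each $\tau>0$, the zeros with $t\ge\tau$ form a closed subset of $\Omega\times[\tau\lambda^0,\lambda^0+L/\sigma]\times[\tau,1]$, and so they form a compact set.

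By Lemma 2, almost every $x^0$ is a regular value of $\Phi$. Since $\Phi(x,1)=x$, the set $H^{-1}(0)$ is then a one-dimensional $C^2$ manifold whose only boundary point is $(x^0,\lambda^0,1)$. The component $\Gamma$ containing this point is therefore diffeomorphic to $[0,\infty)$. Its intersection with $\{t\ge\tau\}$ is compact for each $\tau>0$, so $t\to0$ along $\Gamma$. This proves item 1. Item 2 follows from (11) and Proposition 9.

The estimates (15) follow from (13), (17), and Proposition 8(3). The path is bounded, so it has limit points. Consider a sequence on $\Gamma$ with $t\to0$ and $x\to x^*\in\Omega$.

If $I_\varepsilon=\emptyset$ infinitely often, then $\nabla f(x^*)=0$. Otherwise, by Carathéodory's theorem,

$$\sum_iy_i\nabla g_i(x)=\sum_{j=1}^{n+1}y_j'\nabla g(x,q_j),$$

where $y_j'\ge0$, $\sum_jy_j'\le L/\sigma$, and $-\rho(\theta t)<g(x,q_j)<0$. Along a subsequence, the $y_j'$ and the $q_j$ converge. Since $\rho(\theta t)\to0$, the limits of the $q_j$ lie in $U(x^*)$. Passing to the limit in (15) gives (2) at $x^*$. □

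### 3.2. The Constraint Shifting Homotopy

Following Yu and Shang [4], we can impose the cone condition on a deformation of $\Omega$ instead. Let $\widetilde g(x,u,t)$ be defined for $0\le t\le2$, with $\widetilde g(x,u,0)=g(x,u)$. Assume that $\widetilde g$ and its $(x,t)$-derivatives up to order three are jointly continuous. Put $\Omega(t)=\{x\mid\widetilde g(x,u,t)\le0\text{ for all }u\}$.

Choose a dense list, and use $\widetilde g(x,u_i,t)$ in place of $g_i(x)$ in (9). Let $X$ contain the unit neighborhoods of all $\Omega(t)$ with $t\le1$. Take the maximum in (5) over $t$ as well. Define $L$ to be twice a bound as before that also covers the derivatives involving $t$.

**Corollary 11.** *Suppose that the sets $\Omega(t)$, $0\le t\le1$, lie in one bounded set and each satisfy Assumption 5, and that $\Omega(1)$ satisfies Assumption 6. For each sufficiently small $\theta$, the following holds with probability at least $1-\theta$. For almost all $x^0\in\widehat\Omega$, the set $H^{-1}(0)$ contains a bounded $C^2$ path from $(x^0,\lambda^0,1)$ along which $t\to0$ and $|I_\varepsilon|\le K(\theta t)$. The $x$-components of its limit points at $t=0$ are KKT points of (1).*

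*Proof.* Proposition 8 holds with $\Omega(t)$ in place of $\Omega$. The derivative $\partial_tT_i$ acquires the term $-\partial_t\widetilde g/s$. Since $L$ was doubled, (12) remains valid, and so does Proposition 9.

The compactness argument of Proposition 7 gives $\sigma$ such that (4) holds for $\widetilde g(\cdot,\cdot,t)$ and $x\in\Omega(t)$, provided that $a_0=0$ or $t\ge1-\sigma$. For $t\ge1-\sigma$, the proof of (17) is unchanged. For $t<1-\sigma$, apply (4) with $a_0=0$ and use (13) to obtain $\sigma\sum_iy_i\le L+2R/\sigma$.

Thus $\sum_iy_i$ and $\lambda$ are bounded on $H^{-1}(0)$. The construction of $\Gamma$ and the passage to the limit are now those of Theorem 10, since $\widetilde g\to g$ and $\nabla\widetilde g\to\nabla g$ uniformly on $X\times U$ as $t\to0$. □

## 4. The Tracing Procedure and Lower Bounds

### 4.1. The Tracing Procedure

In this subsection, the hypotheses of Theorem 10 hold with rule (W1), $\xi\in\mathcal G_\theta$, and $0<\tau\le1/4$. The letter $C$ denotes constants depending only on $n,K,R,L,\sigma,\lambda^0$, and $\operatorname{vol}\widehat\Omega$. The letter $b$ denotes exponents depending only on $n$. Put

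$$Q=\{(x,t)\in D\mid\tau\le t\le1,\ \Phi(x,t)\in\widehat\Omega\}.$$

**Proposition 12.** *There is $M=C(\theta\tau)^{-b}\ge2/\tau$ such that the closed ball of radius $1/M$ about any point of $Q$ lies in $D$, and $\|\Phi'\|,\|\Phi''\|\le M$ on that ball.*

*Proof.* By (17), $1-S\ge c\tau$ on $Q$, where $c=\lambda^0/(\lambda^0+L/\sigma)$. Let $D_1$ be the part of $D$ on which $t\ge\tau/2$ and $1-S\ge c\tau/2$.

At a point of $D_1$, each $i\in I_\varepsilon$ satisfies $-\varepsilon<h_i<0$, so $|s(\xi_i-2\ln i)|\le L+2$. Together with (6), this bounds the first two derivatives of $h_i$ by $C/\tau^2$. Also, $\varepsilon\ge(\theta\tau)^{n+3}/C$ and $t^j|\partial_t^j\varepsilon|\le C\varepsilon$ for $j=1,2$.

At most $K$ indices contribute to (9), (16), and their first two derivatives. Hence $\|S'\|$, $\|\Phi'\|$, and $\|\Phi''\|$ are bounded on $D_1$ by some $M_0=C(\theta\tau)^{-b}\ge1$.

Take $M=4M_0/(c\tau)$. Along a segment of length at most $1/M$ starting in $Q$, $x$ stays in $\operatorname{int}X$ and $t$ changes by at most $\tau/4$. As long as the segment stays in $D_1$, $S$ changes by at most $c\tau/4$. Thus the segment cannot leave $D_1$. □

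Write $z=(x,t)$, and let $\nu(z)$ be the smallest of the $n$ singular values of $\Phi'(z)$. The procedure starts from $z^0=(x^0,1)$ and repeats the following steps.

*Step 1.* If $t_k\le2\tau$, stop.

*Step 2.* Compute $J_k=\Phi'(z^k)$ and the steplength $\alpha_k=\nu(z^k)/(100M^2)$. Compute the unit vector $d^k$ with $J_kd^k=0$ and $\det\binom{J_k}{(d^k)^T}<0$.

*Step 3.* With $J_k^+$ denoting the pseudoinverse, make one combined predictor and corrector step:

$$z^{k+1}=z^k+\alpha_kd^k-J_k^+\big(\Phi(z^k)-x^0\big). \tag{18}$$

**Theorem 13.** *Under the hypotheses of this subsection, let $x^0$ be uniformly distributed in $\widehat\Omega$. Almost surely, the procedure stops at a point $x\in\Omega^0$ with multipliers $y\ge0$, at most $K$ of them positive, such that*

$$\Big\|\nabla f(x)+\sum_iy_i\nabla g_i(x)\Big\|\le4(2R+1)\tau,\qquad g_i(x)>-\rho(2\theta\tau)\ \text{ whenever }y_i>0.$$

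*The expected total number of evaluations of gradients and Hessians of individual constraints is at most $C(\theta\tau)^{-b}$.*

*Proof.* Let $x^0$ be a regular value of $\Phi$. Parametrize the $(x,t)$-projection of $\Gamma$ by arc length as $z(\zeta)$. The determinant of $\binom{\Phi'(z)}{\dot z^T}$ never vanishes. It is negative at the start, where $\partial_x\Phi=I$ and $t$ decreases, so it is negative throughout.

We show by induction that there are $0=\zeta_0<\zeta_1<\cdots$ with $z(\zeta_k)\in Q$ and

$$\|z^k-z(\zeta_k)\|\le\min\{\alpha_k/2,\,1/M\},\qquad\alpha_k>0.$$

This is clear for $k=0$. Suppose that it holds for $k$ and that $t_k>2\tau$. Drop the index $k$ from $\alpha,d,J$, and put $\nu=\nu(z^k)$ and $e=z^k-z(\zeta_k)$.

By Proposition 12, $\nu\le M$, so $\alpha\le1/(100M)$. Hence the bounds of that proposition, and the inequality $t\ge\tau$, hold on the ball of radius $3\alpha$ about $z^k$.

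Put $l=\alpha+d^Te\in[\alpha/2,3\alpha/2]$ and $\zeta_{k+1}=\zeta_k+l$. Taylor's formula, (18), and $J^+J=I-dd^T$ give

$$\|z^{k+1}-z(\zeta_k)-ld\|\le\frac{M\|e\|^2}{2\nu}\le\frac\alpha{800}.$$

The arc $z([\zeta_k,\zeta_{k+1}])$ lies within $2\alpha$ of $z^k$. It therefore lies in $Q$, and $\|\Phi'-J\|\le\nu/50$ on it. It follows that $\|J\dot z\|\le\nu/50$, so the component of $\dot z$ orthogonal to $d$ has norm at most $1/50$.

Every matrix on the segment from $J$ to $\Phi'(z(\zeta))$ is injective on $d^\perp$. Hence

$$0>\det\binom{\Phi'}{d^T}=(d^T\dot z)\det\binom{\Phi'}{\dot z^T}.$$

Thus $d^T\dot z>0$ and $\|\dot z-d\|\le1/25$. We conclude that

$$\|z^{k+1}-z(\zeta_{k+1})\|\le\frac\alpha{800}+\frac{3\alpha}{50}\le\frac\alpha{10}.$$

In particular, $\|z^{k+1}-z^k\|\le3\alpha$. So $\nu(z^{k+1})\ge\nu-3M\alpha\ge\nu/2$, and $\alpha_{k+1}\ge\alpha/2$. This completes the induction.

On the arc just considered, $\nu(z(\zeta))\le2\nu$, so

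$$\int_{\zeta_k}^{\zeta_{k+1}}\frac{d\zeta}{\nu(z(\zeta))}\ge\frac{\alpha}{4\nu}=\frac1{400M^2}.$$

The number of steps is therefore at most $400M^2\int_{Q\cap\Phi^{-1}(x^0)}d\ell/\nu(z)$. On $Q$ we have $J\Phi\le M^{n-1}\nu(z)$. By (3), the expected number of steps is at most

$$400M^{n+1}\,\frac{\operatorname{vol}X}{\operatorname{vol}\widehat\Omega}.$$

Every iterate lies in $D$, so each step differentiates at most $K$ constraints. At the last iterate, $\|\Phi(z^k)-x^0\|\le1$ and $t_k\le2\tau\le1/2$. The stated properties of the output now follow from (16) and Proposition 8. □

With list (L3), condition (14) involves only $n,R,L$, and $\sigma$. The bound of Theorem 13 is then independent of the number of constraints. With list (L1), one can take $\theta$ of order $1/\ln m$, and the bound is a power of $\ln m$.

### 4.2. The Lower Bounds

We first show that $n+1$ cannot be replaced by $n$. The argument applies to every continuous path that takes its constraints from a sequence fixed in advance.

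**Proposition 14.** *Let $U=[0,1]\cup\{2,\dots,n+1\}$, and let $(u_i)$ be any sequence in $U$. There is a convex problem (1) satisfying Assumptions 4–6 with the following property. Let $(x(\zeta),y(\zeta))$, $\zeta\ge0$, be continuous, with $x\in\Omega$, $y\ge0$, and locally finite support of $y$. If*

$$\nabla f+\sum_iy_i\nabla g_i\to0,\qquad \sum_iy_i|g_i|\to0\qquad(\zeta\to\infty),$$

*then $y(\zeta)$ has at least $n+1$ positive components for arbitrarily large $\zeta$.*

*Proof.* Choose $c\in[0,1]$ different from all $u_i$. Take $f(x)=-\sum_jx_j$ and

$$g(x,u)=x_1-(u-c)^2\ \ (0\le u\le1),\qquad g(x,j)=x_j\ \ (2\le j\le n),\qquad g(x,n+1)=\|x\|^2-1.$$

Then $\Omega=\{x\le0,\ \|x\|\le1\}$. Convexity and Slater's condition give Assumptions 5 and 6.

Convexity of the Lagrangian gives

$$0\le f(x)-f(0)\le\sum_iy_i|g_i(x)|+\Big\|\nabla f+\sum_iy_i\nabla g_i\Big\|,$$

so $x\to0$. Hence the total weight on the last constraint tends to $0$. By stationarity, the total weight on each of the $n$ sets $[0,1],\{2\},\dots,\{n\}$ tends to $1$.

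Suppose that at most $n$ components of $y$ are positive for all large $\zeta$. Then exactly one positive component has $u_i\in[0,1]$. By continuity, its index $i$ is eventually constant. But then $y_i|g_i(x)|\to(u_i-c)^2>0$, a contradiction. □

Under rule (W1), the second derivatives of (10) with respect to the constraint values are at most $12/\varepsilon=O(s^{-1-(n+2)/(K-n)})$ on $D$. For the classical aggregate function they are $O(s^{-1})$. The next result shows that a loss of this type occurs for every aggregate function of the constraint values that is sparse on its whole feasible region.

**Proposition 15.** *Let $n\ge2$, $K\ge1$, and $m=K+1$. There are $c,C>0$, depending only on $n$ and $K$, with the following property. For each $0<s\le c$, there is a convex constraint system $g=(g_1,\dots,g_m)$ satisfying Assumptions 4–6, with $\Omega\subset\{\|x\|\le2\}$ and with $C^3$ norm at most $C$ on $\{\|x\|\le3\}$, such that every $G\in C^2(R^m)$ for which*

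(a) *$G(w)\le0$ if $\max_iw_i\le-s$, and $G(w)>0$ if $\max_iw_i>0$,*

(b) *$\sum_i|\partial_iG|\ge1$ on $\{G=0\}$,*

(c) *at most $K$ of the numbers $\partial_iG(g(x))$ are nonzero whenever $G(g(x))<0$,*

*satisfies*

$$\Lambda:=\sup_{G\le0}\ \max_{i,j}|\partial_i\partial_jG|\ \ge\ c\,s^{-1-(n-1)/(3K)}.$$

*Proof.* Put $\varrho=s^{1/3}$. Choose $N\ge c_1\varrho^{1-n}$ points $b^l$ on the unit sphere at mutual distances greater than $4\varrho$. Choose $N$ vectors $a^l$ forming a $\kappa$-net of $[-m-1,m+1]^K\times\{0\}$ in the maximum norm, with $\kappa\le C_1N^{-1/K}$.

Let $\chi$ be a smooth function equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. With $\mathbf 1=(1,\dots,1)$, set

$$g(x)=(\|x\|^2-1)\mathbf 1+s\sum_l a^l\chi\big((x-b^l)/\varrho\big).$$

The derivatives of order $j$ of the second term are $O(s^{1-j/3})$. For small $s$, the system is therefore convex and has the stated properties.

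On the radius through $b^l$, the map $g$ takes all values $\gamma\mathbf 1+sa^l$ with $-(m+1)s\le\gamma\le0$. Hence every point of the cube $B=[-(m+1)s,0]^m$ lies within $\kappa s$ of $g(R^n)$ in the maximum norm.

By (a), the function $\sum_iw_i$ attains its maximum over $\{G\le0\}$ at a point $w^*\in[-ms,0]^m$, and $G(w^*)=0$. By (b) and the multiplier rule, the numbers $\partial_iG(w^*)$ are equal and at least $1/m$.

We may assume $\Lambda<\infty$. Put $r=\min\{s,1/(2m^2\Lambda)\}$, and consider a segment from $w^*$ to a point of the open cube $w^*-(0,r)^m\subset B$. As long as $G\le0$ along the segment, each $\partial_iG$ is at least $1/m-m\Lambda r\ge1/(2m)$, so $G$ decreases strictly. Thus, throughout the open cube, $G<0$ and all $m$ partial derivatives are positive.

By (c), the open cube does not meet $g(R^n)$, so $r\le2\kappa s$. For small $s$ we have $2\kappa<1$. Therefore $\Lambda\ge1/(4m^2\kappa s)$, which is the claimed bound. □

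*Remarks.* (i) For $n\ge2$ and $K\ge2n$, the exponents $(n+2)/(K-n)$ and $(n-1)/(3K)$ differ by a factor of at most $24$. In this range, the extra curvature exponent of rule (W1) has the optimal order $n/K$.

(ii) For $K=n+1$ the window is very narrow. Rule (W2) avoids this. It aggregates $O(n\log(A/s))$ constraints, and (11) gives $\|\nabla^2\widehat g\|\le192L^2\sqrt{K(s)}/s$ on $D$.

(iii) As in [8], the saving concerns derivatives. Constraint values are still needed to determine $I_\varepsilon$ and to form list (L3), and Theorem 13 does not count them. Its steplength is conservative, its exponent grows with $n$, and we report no numerical experiments.

## 5. Conclusions

Random shifts of the constraints give the flattened aggregate constraint homotopy a guaranteed sparsity. Under Assumptions 4–6, for small $\theta$ and with probability at least $1-\theta$, a smooth interior path to the set of KKT points aggregates at most $n+1$ constraints at a time. This holds for finitely or infinitely many constraints, and the number $n+1$ is optimal in that generality. A cone condition, on the feasible set or on a deformation of it, is still assumed.
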